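# Incentivizing One Arm at a Time: The Exact Cost of Learning the Agent in Principal-Agent Bandit Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bandit game of Scheid et al. (2024), a principal steers a greedy agent by subsidizing one of $K$ arms per round. Learning his preferences adds $O(K\log T)$ to her regret. We determine how far this term can be reduced. For deterministic rewards and fixed $K$, the minimax regret is $(1+o(1))\log\log T/\log\lambda_K$, where $\lambda_K>1$ solves $\lambda^{K-1}=\lambda^{K-2}+1$. For three arms, $\lambda_K$ is the golden ratio. For noise level $\sigma\le1$ and $T\ge K^2$, the minimax regret is $\Theta(\sigma\sqrt{KT}+K+K\log\log T/\log K)$. The factor $K/\log K$ is caused by the restriction to one arm. In the linear game, the same restriction costs a factor $d$, even on a fixed action set. Finally, we show that no reduction valid for every bandit subroutine can improve on $K\log T$.

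## 1 Introduction

A regulator or a platform often acts on its environment only by paying someone else to act. It must then learn which action is best for it and how little it can pay for that action. Scheid et al. (2024) model this as a repeated game between a principal and a greedy agent. Their algorithm IPA locates the minimal incentive of each arm by binary search and then calls an arbitrary bandit algorithm, at an additive cost $O(K\log T)$. Their lower bound reveals the agent's preferences to the principal, so it leaves open how much of this cost is necessary.

The answer depends on a modelling choice particular to their paper. Dogan et al. (2023) allow a vector of incentives. Scheid et al. allow an incentive on a single arm, since this suffices to induce any action. The two models have the same benchmark, but we show that they have different learning rates. A principal who subsidizes one arm can confirm that another arm is no better only by making an offer on it that the agent refuses. She must renew these confirmations as her precision grows.

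Our results are the following.

- **The exact rate.** With deterministic rewards, the minimax regret is asymptotic to $\log\log T/\log\lambda_K$ (Theorems 1 and 3). The coefficient $1/\log\lambda_K$ grows like $K/\log K$, whereas incentives on two arms achieve $1/\log2$. We also obtain the minimax rate with noise (Corollary 1), and the exact regret exponent when refusals are limited in number (Corollary 2).
- **The linear game.** Single-point incentives force regret $\Omega(d\log\log T)$ on a fixed action set where general incentives achieve $O(\log\log T)$ (Theorem 4). For long horizons this is tight, even against adversarial contexts (Proposition 1).
- **Black-box optimality of IPA.** A reduction that must compete with every bandit subroutine loses $\Omega(K\log T)$ (Theorem 5).

The doubly logarithmic terms dominate when the principal's rewards are known or nearly deterministic. Under constant noise they are of lower order.

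## 2 Related Work

Later work on this game mainly enriches the agent. Liu and Ratliff (2025) let him learn. J. Liu et al. (2025) consider adversarially arriving types under single-arm and general incentives, which in their model have different benchmarks. Feng et al. (2025) prove polynomial lower bounds for linear contracts, and note that action-dependent payments permit doubly logarithmic regret. Han et al. (2024), Zuo (2026) and Dai et al. (2026) study the benefit of other kinds of menus.

With two arms and known rewards, the game is the posted-price problem of Kleinberg and Leighton (2003), whose regret is $\Theta(\log\log T)$. We borrow their idea of raising a price in small steps until it is refused. Cesa-Bianchi et al. (2019) interleave $K$ such searches optimistically and obtain $O(K\log\log T)$ for one good with $K$ unknown valuations. Dütting et al. (2023) obtain $O(\log\log T)$ for every one-sided Lipschitz function of one variable. For large $K$, our coefficient lies strictly between these two behaviours.

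Gao et al. (1993) study maximum finding from one-bit queries of equal cost. Fibonacci-type recurrences arise in search with unequal costs (Efraimidis, 2010), where they count items rather than digits of precision. Our lower bounds encode a run by its failure times, as in the classical egg-dropping argument. Our contextual upper bound is a reduction to the pricing algorithm of A. Liu et al. (2021).

## 3 Multi-Armed Principal-Agent Learning

**Setup.** There are $K\ge2$ arms and $T\ge\max\{K,16\}$ rounds. The agent's rewards $s\in[0,1]^K$ are hidden from the principal. Her own rewards on arm $a$ are i.i.d. and $\sigma$-subgaussian, with unknown mean $\theta_a\in[0,1]$ and known $\sigma\in[0,1]$.

In round $t$ she offers an incentive $\pi(t)\ge0$ on one arm $a_t$. The agent plays
$$A_t\in\arg\max_a\{s_a+\mathbf 1\{a=a_t\}\pi(t)\},$$
with arbitrary tie-breaking. She observes $A_t$ and her reward, and pays $\pi(t)$ if $A_t=a_t$. A *refusal* is a round with $\pi(t)>0$ and $A_t\ne a_t$.

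Put $\pi_a^\star=\max_b s_b-s_a$, $\mu_a=\theta_a-\pi^\star_a$ and $\mu^\star=\max_a\mu_a\le1$. The *cost* of round $t$ is
$$\mu^\star-\theta_{A_t}+\mathbf 1\{A_t=a_t\}\pi(t)\ \ge0,$$
and the regret $\mathfrak R(T)$ is the expected total cost. We write $\mathfrak R^\star_\sigma(K,T)$ for the minimax regret over randomized policies.

Logarithms are natural, and $c$, $C$ and the constants in $O(\cdot)$ are absolute. Throughout,
$$n=K-1,\qquad \lambda=\lambda_K>1\ \text{ solves }\ \lambda^n=\lambda^{n-1}+1,\qquad \Lambda=\frac{\log\log T}{\log\lambda},\qquad L=1+\log T.$$
Appendix A shows that $1/\log\lambda_K\sim K/\log K$ and that
$$\frac{\log K}{2n}\le\log\lambda\le\frac{2\log K}{n}.\tag{1}$$

| $K$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\lambda_K$ | 2 | 1.618 | 1.466 | 1.380 | 1.325 |
| $1/\log\lambda_K$ | 1.44 | 2.08 | 2.62 | 3.10 | 3.56 |

For comparison, Theorem 1 of Scheid et al. (2024) shows that IPA with any bandit subroutine $\mathrm{Alg}$ satisfies
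$$\mathfrak R(T)\le R_{\mathrm{Alg}}+O(K\log T).\tag{2}$$
Here $R_{\mathrm{Alg}}$ is the regret of $\mathrm{Alg}$ over at most $T$ rounds when the rewards of each arm $a$ are shifted down by some $\hat\pi_a\in(\pi_a^\star,\pi_a^\star+2/T]$.

**Asking for a utility.** Suppose that $\theta$ is known. To *ask $p$ on arm $a$* is to offer the incentive $\max\{\theta_a-p,0\}$ on $a$. The ask *succeeds* if $p\le\theta_a$ and $A_t=a$, and *fails* otherwise.

- A success shows that $p\le\mu_a$, and costs $\mu^\star-p$.
- A failure shows that $p\ge\mu_a$. Nothing is paid, so it costs at most $1$.

**Rotating search.** The algorithm keeps one lower bound $\ell$ on $\mu^\star$, shared by all arms. Candidate arms wait in a queue. Each has a cap $u_a\ge\mu_a$ and a level $y_a$ such that $u_a\le\ell+e^{-y_a}$.

The front arm has the lowest level, which controls the cost of a success. The back arm has the highest level, which controls how far $\ell$ can rise before an arm is discarded. The step size is roughly the product of these two precisions. Every ask is made on the front arm, so a failure both refines the search and renews the oldest cap.

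> **Algorithm 1 (Rotating Search).** Input: $\theta$, $T$, and a nondecreasing function $g:[0,\infty)\to(0,\infty)$.
>
> 1. Offer nothing for one round. Let $\hat a$ be the arm played and set $\ell=\theta_{\hat a}$. Queue the other $n$ arms with $u_a=1$ and $y_a=0$.
> 2. While the front arm $a$ has $y_a<\log T$, let $b$ be the back arm (possibly $b=a$). Set $y=y_b+g(y_a)$ and ask $p=\ell+e^{-y}$ on $a$.
>    - On success, set $\ell=p$ and $\hat a=a$. Then, as long as the back arm's cap is below $\ell$, delete the back arm.
>    - On failure, set $u_a=p$ and $y_a=y$, and move $a$ to the back.
> 3. Ask $\ell-1/T$ on $\hat a$ in all remaining rounds.

When $\sigma=0$, the principal first learns $\theta$ by offering the incentive $2$ once on each arm. This costs at most $3K$.

**Theorem 1.** *Let $\sigma=0$. Algorithm 1 with $g(y)=\max\{1,y-\sqrt y\}$ has regret at most $\Lambda+CK$.*

**Theorem 2.** *If $T\ge K^2$, then $\mathfrak R^\star_\sigma(K,T)\le\Lambda+C(K+\sigma\sqrt{KT})$.*

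Both proofs are in Appendix A.

**Remark (incentives on two arms).** Suppose the principal may offer $2+\theta_a$ on $a$ and $2+\theta_b$ on $b$ simultaneously. The agent then picks the one with the larger $\mu$; Liu and Ratliff (2025) use comparisons of this kind. A knockout tournament finds an optimal arm at cost $O(K)$. Theorem 1 for two arms then gives regret $\log_2\log T+O(K)$ when $\sigma=0$. Section 5 shows that single-arm incentives cannot match this for any $K\ge3$.

## 4 Contextual Principal-Agent Learning

In round $t$ both players now see a finite action set $\mathcal A_t$, of any size, in the unit ball $\mathbb B\subset\mathbb R^d$. The principal's mean reward is $\langle\theta^\star,a\rangle$ and the agent's reward is $\langle s^\star,a\rangle$, with $\theta^\star,s^\star\in\mathbb B$. The benchmark for the round is
$$\mu_t^\star=\max_{a\in\mathcal A_t}\Big\{\langle\theta^\star,a\rangle+\min_{b\in\mathcal A_t}\langle s^\star,a-b\rangle\Big\}.$$

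Scheid et al. turn to two-point incentives here, because the agent's favourite action changes over time and is not seen when he accepts an offer. Single-point incentives nevertheless suffice.

**Proposition 1.** *Suppose that in round $t$ the principal has estimates $\bar\theta_t(a)$, $a\in\mathcal A_t$. There is a policy with bounded single-point incentives whose total cost is at most*
$$\sum_{t\le T}\big(\bar\theta_t(A_t)-\langle\theta^\star,A_t\rangle\big)+O(d\log\log T+d\log d)$$
*whenever $\bar\theta_t(a)\ge\langle\theta^\star,a\rangle$ for all $t$ and $a$.*

The proof is in Appendix B. The sum vanishes if $\theta^\star$ is known. Under $1$-subgaussian noise, the confidence bounds of Abbasi-Yadkori et al. (2011) are valid with probability at least $1-1/T$ and make the sum $O(d\sqrt T\log T)$.

## 5 Lower Bounds

All results of this section are proved in Appendix C.

**The multi-armed game.** In the hard instances, $n$ arms share a random value $v$, and one of them may be better by an amount of unknown scale. The last $n-1$ refusals always miss one of these arms. What the principal knows about that arm is therefore at least $n$ refusals old. This delay leads to the sequence
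$$f_0=\dots=f_{n-1}=1,\qquad f_i=f_{i-1}+f_{i-n}\quad(i\ge n),$$
which satisfies $f_i\le\lambda^i$ by induction.

**Theorem 3.** *Every policy, even one that knows $\theta$, has regret at least*
$$\frac{\log\log T-\log\log\log T}{\log\lambda_K}-CK$$
*on some instance with deterministic rewards.*

**Corollary 1.** *For every $K\ge2$,*
$$\lim_{T\to\infty}\frac{\mathfrak R_0^\star(K,T)}{\log\log T}=\frac1{\log\lambda_K}.$$
*Moreover, if $\sigma=0$ or $T\ge K^2$, then*
$$\mathfrak R^\star_\sigma(K,T)=\Theta\Big(\sigma\sqrt{KT}+K+\frac{K\log\log T}{\log K}\Big).$$

If the principal can afford only a few refusals, the same recurrence determines a polynomial rate.

**Corollary 2.** *Let $\sigma=0$. Among policies that never incur more than $r$ refusals, the minimax regret lies between $T^{1/f_r}/(512KL^5)$ and $C(K+r)T^{1/f_r}$.*

For three arms and $r=1,2,3,\dots$, the exponents are $1,\frac12,\frac13,\frac15,\frac18,\dots$

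**The linear game.** On a curved action set, the principal must locate both a price and a direction from her refusal times.

**Theorem 4.** *For every $d\ge2$ and $T\ge16$, there is a finite set $\mathcal A\subset\mathbb B$ with the following property. Let $\mathcal A_t=\mathcal A$ for all $t$, let $\theta^\star=e_1$ be known, and let the rewards be noiseless. Then every policy with single-point incentives has, for some $s^\star$, regret at least*
$$\frac{d+1}{16}\,\log\frac{\log T}{\log(2^{16}dL^2)}.$$
*On the family of instances used, general incentives achieve regret $\log_2\log T+O(1)$.*

Together with Proposition 1, this shows that single-point incentives have minimax regret $\Theta(d\log\log T)$ when $\theta^\star$ is known and $T\ge\max\{e^d,C\}$. The rate is the same for fixed and adversarial action sets.

**Black-box reductions.** Theorem 2 does not replace the term $K\log T$ in (2) for every subroutine. No policy can do so.

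**Theorem 5.** *Let $K\ge4$ and $T\ge\max\{K^3,256\}$. There are a family of instances with $\sigma=1$ and a bandit algorithm $\mathrm{Alg}$ such that:*

1. *$R_{\mathrm{Alg}}\le2K$ on every instance of the family, for all shifts with $|\hat\pi_a-\pi^\star_a|\le2/T$;*
2. *every policy of the principal has regret at least $cK\log T$ on some instance of the family.*

## 6 Conclusion and Possible Extensions

The guarantee (2) is optimal as a statement about all subroutines. As a bound on minimax regret, its additive term can be lowered to order $K+K\log\log T/\log K$ and no further. Restricting incentives to one action leaves the benchmark unchanged, but it multiplies the long-run cost of learning the agent by order $K/\log K$, or by order $d$ in the linear game.

**Sharper constants.** Theorems 1 and 3 differ by $O(K+K\log\log\log T/\log K)$. In the linear game we have not determined the leading constant, or the exact rate when $T<e^d$.

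**Natural subroutines.** The subroutine in Theorem 5 reads fine digits of its rewards. It would be useful to find a stability condition on subroutines under which (2) holds with a doubly logarithmic term.

## A Regret Bounds for the Multi-Armed Setting

**Proof of (1).** Since $\lambda-1=\lambda^{1-n}\le1$, the number $x=\log\lambda$ lies in $(0,\log2]$. Hence $e^{-nx}=1-e^{-x}\in[x/2,x]$, that is,
$$n\le nx\,e^{nx}\le2n.$$
This gives $nx\sim\log n$. The increasing function $u\mapsto ue^u$ is at most $\sqrt K(\sqrt K-1)\le n$ at $u=\frac12\log K$, and at least $2n$ at $u=2\log K$. This gives (1). ∎

We will also use the consequence
$$\lambda^{n-1}=\frac1{\lambda-1}\le\frac1{\log\lambda}\le3n.\tag{3}$$

Define the nondecreasing sequence $z_0=\dots=z_{n-1}=0$ and $z_i=z_{i-1}+g(z_{i-n})$ for $i\ge n$. Cut Step 2 of Algorithm 1 into *segments*, ending a segment at each failure and at each success that causes a deletion.

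**Lemma 1.** *Algorithm 1 has the following properties.*

1. *The queue is never empty, and $\ell\le\mu_{\hat a}\le\mu^\star\le\ell+e^{-y_a}$, where $a$ is the front arm.*
2. *After $r$ failures, the front level is at least $z_r$.*
3. *A segment with front level $y$ has at most $2e^{g(y)}$ successes, each of cost at most $e^{-y}$. At most $n$ segments do not end in a failure.*

*Proof.* The following invariants hold after Step 1 and are preserved by both updates:

- $\ell\le\mu_{\hat a}$, and every arm outside the queue has $\mu_a\le\ell$;
- every queued arm has $\mu_a\le u_a\le\ell+e^{-y_a}$;
- levels are nondecreasing from front to back;
- the back arm has cap at least $\ell$.

After a success the front arm has $u_a\ge\mu_a\ge\ell$, so it is not deleted. This proves the first claim.

For the second claim, number the queue positions from $0$. We show that after $r$ failures, the arm in position $j$ has level at least $z_{r+j}$. This holds initially, and deletions at the back preserve it.

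Consider a failure when the queue has length $m\le n$. The other arms advance by one position while $r$ increases by one, so they keep the property. The moved arm lands in position $m-1$ with level at least $z_{r+m-1}+g(z_r)$. This is at least $z_{r+m}$, because either $z_{r+m}=0$, or $z_{r+m}=z_{r+m-1}+g(z_{r+m-n})$ with $r+m-n\le r$.

For the third claim, let $b$ be the back arm during the segment. At its start, $u_b-\ell\le e^{-y_b}$. Each success raises $\ell$ by $e^{-y_b-g(y)}$, and $\ell\le u_b$ before every ask. So there are at most $e^{g(y)}+1\le 2e^{g(y)}$ successes, and the first claim bounds their cost. Finally, at most $n-1$ arms are deleted, and at most one segment is cut short by the horizon. ∎

**Lemma 2.** *For $g(y)=\max\{1,y-\sqrt y\}$ and all $i\ge0$, we have $z_i\ge i-n+1$ and $z_{151n+i}\ge\lambda^i$.*

*Proof.* The first bound follows from $g\ge1$. For the second, put $\zeta_i=25(\lambda^i+\lambda^{i/2})$. We prove $z_{151n+i}\ge\zeta_i$ by induction.

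For $i<n$, (3) gives $\zeta_i\le150n\le z_{151n+i}$.

For $i\ge n$, let $x=\lambda^{(i-n)/2}\ge1$. We have $1-\lambda^{-1/2}\le1-\lambda^{-1}=\lambda^{-n}$ and $\lambda^n\ge2$. Therefore
$$\zeta_i-\zeta_{i-1}\le25x^2+\frac{25}{\sqrt2}\,x\le25x^2+(25-\sqrt{50})\,x\le\zeta_{i-n}-\sqrt{\zeta_{i-n}}\le g(\zeta_{i-n}).$$
Since $g$ is nondecreasing, the induction step follows. ∎

**Proof of Theorem 1.** Step 2 runs only while the front level is below $\log T$. By Lemmas 1 and 2, it has at most $\Lambda+151n+1$ failures, each of cost at most $1$.

Let $y(t)$ be the front level in round $t$. Since $g(y)-y\le2-\sqrt y$, the same lemmas give
$$\sum_{\text{successes }t\text{ in Step 2}}e^{-y(t)}\le2e^2\Big(n+\sum_{r\ge0}e^{-\sqrt{z_r}}\Big)\le CK.\tag{4}$$
This bounds the total cost of these successes. Every ask in Step 3 succeeds and costs at most $2/T$. The initial rounds cost at most $3K+1$. ∎

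**Proof of Theorem 2.** We use the MOSS algorithm. On a $\sigma$-subgaussian bandit with gaps $\Delta_a$, its regret is at most $39\sigma\sqrt{KT}+\sum_a\Delta_a$ (Lattimore and Szepesvári, 2020, Theorem 9.1, rescaled).

If $\sigma\ge T^{-1/4}\log T$, then $K\le\sqrt T$ gives $K\log T\le\sigma\sqrt{KT}$, and (2) with MOSS suffices. The case $\sigma=0$ is Theorem 1. In the remaining case, put $\delta=T^{-1/8}$ and proceed in four phases, stopping whenever the horizon is reached.

*Phase 1.* Sample each arm once using the incentive $2$, and let $\tilde\theta_a$ be the sample clipped to $[0,1]$. The error $E=\max_a|\tilde\theta_a-\theta_a|$ satisfies
$$\mathbb E[E]\le\sigma\sqrt{2\log(2K)},\qquad\mathbb P(E>\delta/2)\le2K\exp\Big(-\frac{T^{1/4}}{8\log^2T}\Big)\le\frac CT.$$
From now on, asks are computed from $\tilde\theta$. They test the values $\tilde\mu_a=\tilde\theta_a-\pi_a^\star$ exactly. A failure still costs at most $1$, and a success at $p$ costs at most $\tilde\mu^\star-p+2E$, where $\tilde\mu^\star=\max_a\tilde\mu_a$.

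*Phase 2.* Run Steps 1 and 2 of Algorithm 1 until the front level reaches $\log(1/\delta)$. Failures cost at most $\Lambda+CK$ in total. A success costs at most $e^{-y(t)}+2E\le e^{-y(t)}(1+2E/\delta)$. By (4), the successes have expected total cost
$$O\big(K+K\sigma T^{1/8}\sqrt{\log T}\big)=O(K+\sigma\sqrt{KT}),$$
using $\sqrt K\le T^{1/4}$. At the end of this phase, $\ell\le\tilde\mu^\star\le\ell+\delta$.

*Phase 3.* Ask $\ell-2\delta$ on every arm, and keep the arms on which the ask succeeds. Each kept arm has $\tilde\mu_a\in[\ell-2\delta,\ell+\delta]$.

Refine this interval seven times for each kept arm. In one refinement, split it into $\lceil1/\delta\rceil$ equal parts and ask the interior division points in increasing order, stopping at the first failure. The final interval has length at most $3\delta^8=3/T$. This yields an incentive $\hat\pi_a\in(\pi_a^\star,\pi_a^\star+4/T]$.

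Suppose that $E\le\delta/2$. An optimal arm has $\tilde\mu_a\ge\tilde\mu^\star-2E\ge\ell-\delta$, so it is kept. Every success in this phase costs at most $4\delta$. Each refinement therefore costs at most $5$, and the phase costs $O(K)$.

*Phase 4.* Run MOSS on the kept arms, with the incentives $\hat\pi_a$ and fresh samples. If $E\le\delta/2$, this costs $O(K+\sigma\sqrt{KT})$ in expectation.

All incentives are at most $3$, so the event $E>\delta/2$ adds $O(1)$ to the regret. ∎

## B Regret Bound for the Contextual Setting

We use the pricing rule of A. Liu et al. (2021, Section 2.2). We need a slightly stronger statement than their regret bound, so we repeat their argument.

Maintain a compact convex set $S\ni s^\star$, initially $\mathbb B$. For $\|x\|\le2$, let $U(x)=\max_{s\in S}\langle s,x\rangle$ and $W(x)=U(x)-\min_{s\in S}\langle s,x\rangle$. Put $\rho_i=2^{-2^i}$, $\xi_i=\rho_i^3/d$ and $S^i=S+\xi_i\mathbb B$. Define a price $p(x)$ as follows.

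- If $W(x)\le1/T$, let $p(x)=U(x)-W(x)-1/T$.
- Otherwise, choose the scale $i\ge0$ with $8\rho_i^2<W(x)\le8\rho_i$. Choose $m$ so that $\{s:\langle s,x\rangle\le m\}$ contains a fraction $\sqrt{\rho_i}$ of the volume of $S^i$. Let $p(x)=m-2\xi_i$.

A *low update* at $x$ intersects $S$ with $\{\langle s,x\rangle\le p(x)\}$. A *high update* intersects it with $\{\langle s,x\rangle\ge p(x)\}$.

**Lemma 3.** *Consider at most $T$ updates that all retain $s^\star$. The number of low updates, plus the sum of $U(x)-p(x)$ over the high updates, is $O(d\log\log T+d\log d)$.*

*Proof.* An update with $W(x)\le1/T$ must be high, and contributes at most $2/T$. The other updates use $O(\log\log T)$ scales. Over the whole run, $\log\mathrm{Vol}(S^i)$ never increases, and it decreases by at most
$$D_i=d\log(2/\xi_i)=O(d2^i+d\log d).$$

A low update at scale $i$ confines $S^i$ to $\{\langle s,x\rangle\le m\}$, which multiplies its volume by at most $\sqrt{\rho_i}$. So there are $O(2^{-i}D_i)$ such updates.

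A high update at scale $i$ confines $S^i$ to $\{\langle s,x\rangle\ge m-4\xi_i\}$. The body $S^i$ contains the two cones joining any section orthogonal to $x$ to its extreme points in the directions $\pm x$. Hence, for $s$ uniform on $S^i$, the density of $\langle s,x\rangle$ is at most $d/W(x)$. The volume is therefore multiplied by at most
$$1-\sqrt{\rho_i}+\rho_i/2\le1-\sqrt{\rho_i}/2.$$
So there are at most $2D_i/\sqrt{\rho_i}$ such updates, each with $U(x)-p(x)\le W(x)+4\xi_i\le9\rho_i$. Summing over the scales proves the lemma. ∎

**Proof of Proposition 1.** In round $t$, choose
$$a_t\in\arg\max_{a\in\mathcal A_t}\Big\{\bar\theta_t(a)+\min_{b\in\mathcal A_t}U(a-b)\Big\},\qquad b_t\in\arg\min_{b\in\mathcal A_t}p(a_t-b).$$
Offer $\pi(t)=-p(a_t-b_t)$ on $a_t$. Since $p(0)=-1/T$ and $p\ge-3$, we have $0<\pi(t)\le3$.

If $A_t\ne a_t$, then $\langle s^\star,a_t-A_t\rangle\le-\pi(t)\le p(a_t-A_t)$. Make a low update at $a_t-A_t$. The round costs at most $2$.

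If $A_t=a_t$, then $\langle s^\star,a_t-b_t\rangle\ge-\pi(t)=p(a_t-b_t)$. Make a high update at $x=a_t-b_t$. The choice of $a_t$ gives $\mu_t^\star\le\bar\theta_t(a_t)+U(x)$. So the round costs at most
$$\bar\theta_t(a_t)-\langle\theta^\star,a_t\rangle+U(x)-p(x).$$
All updates retain $s^\star$, and Lemma 3 completes the proof. ∎

## C Proofs of the Lower Bounds

### C.1 Encoding a run by its refusals

In Sections C.2 and C.3, all instances of the hard family share the same deterministic rewards for the principal and the same unique favourite action for the agent. Fix the policy's random seed. The observation in a round is then determined by the offer and by whether the round is a refusal. So the refusal times determine the whole run, and the offer in round $t$ depends only on the refusal times before $t$.

Let $\tau_1<\dots<\tau_N$ be the refusal times. Put $\tau_{N+1}=T+1$ and $x_i=\log(2L\tau_i)$. Give each increasing sequence $\mathbf t=(t_1,\dots,t_j)$ in $\{1,\dots,T\}$ the weight
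$$q(\mathbf t)=\prod_{i\le j}\frac1{2Lt_i},\qquad q(\varnothing)=1.$$
Since $\sum_{t\le T}1/t\le L$,
$$\sum_{\mathbf t\ne\varnothing}q(\mathbf t)\le\sum_{j\ge1}2^{-j}=1.\tag{5}$$

### C.2 The multi-armed game

Let $\gamma=1/(4L)$, and draw $v$ uniformly from $[1-2\gamma,1-\gamma)$. The instance $I(v)$ has
$$\theta=(1,\dots,1,0),\qquad s=(v,\dots,v,1).$$
Thus $\mu_a=v$ for $a\le n$, and each refusal costs $v$.

Let $\mathcal E=\{\gamma e^{-k}:k\in\mathbb Z,\ 0\le k\le\log T\}$, so that $|\mathcal E|\le L$. For $a\le n$ and $\varepsilon\in\mathcal E$, the instance $I(v,a,\varepsilon)$ is obtained by raising $s_a$ to $v+\varepsilon<1$.

For a fixed seed, only finitely many offers are possible. So almost surely the agent faces no tie in any of these instances.

**Lemma 4.** *Let $B\ge1/2$, and suppose that a policy has regret at most $B$ on every $I(v,a,\varepsilon)$. Put $\beta=\log(512nBL^5)$. With probability at least $1-2\gamma$ over $v$ and the seed, its number $N$ of refusals on $I(v)$ satisfies $\beta f_N\ge\log T$.*

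*Proof.* **Step 1: refusals do not locate $v$ too precisely.** Let $p_j=1-\pi(\tau_j)$. Since this offer is refused, $p_j\ge v$. For a fixed seed, $p_j$ is a function $p(\mathbf t)$ of $\mathbf t=(\tau_1,\dots,\tau_j)$.

For each fixed $\mathbf t$, the interval $[p(\mathbf t)-\gamma^2q(\mathbf t),\,p(\mathbf t)]$ contains $v$ with probability at most $\gamma q(\mathbf t)$. By (5), with probability at least $1-\gamma$,
$$p_j>v+\gamma^2q(\tau_1,\dots,\tau_j)\quad\text{for all }1\le j\le N.\tag{6}$$

**Step 2: all perturbed runs are cheap.** Let $B'=BnL/\gamma$. Costs are nonnegative. By Markov's inequality and a union bound, with probability at least $1-\gamma$,
$$\text{the run with the same seed on each }I(v,a,\varepsilon)\text{ has total cost at most }B'.\tag{7}$$

**Step 3: the next refusal cannot be delayed for long.** Assume (6) and (7). Fix $1\le i\le N+1$, and put $j=\max\{i-n,0\}$ and $\eta=\gamma^2q(\tau_1,\dots,\tau_j)$. We claim that
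$$\tau_i\le4B'/\eta.\tag{8}$$

If $\gamma/\eta>T/e$, then $\tau_i\le2T\le2/\eta$, and (8) holds. Otherwise there is an $\varepsilon\in\mathcal E$ with $\eta/e\le\varepsilon\le\eta$.

There are at most $n-1$ refusals with indices $j+1,\dots,i-1$. Choose an arm $a\le n$ that is offered in none of them. The runs on $I(v)$ and $I(v,a,\varepsilon)$ coincide before round $\tau_i$, by induction on the round:

- An offer on another arm, or a zero offer, has the same outcome in both instances.
- An offer on $a$ that is accepted in $I(v)$ is still accepted when $s_a$ is raised.
- A refusal on $a$ before round $\tau_i$ has some index $k\le j$. By (6), $p_k>v+\eta\ge v+\varepsilon$, so the offer is still refused.

The principal's utility in each of these rounds is at most $v$, while the benchmark in $I(v,a,\varepsilon)$ is $v+\varepsilon$. By (7), $(\tau_i-1)\varepsilon\le B'$. Hence $\tau_i\le1+eB'/\eta$, which gives (8).

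**Step 4: the recurrence.** Since $8LB'/\gamma^2=e^\beta$, taking logarithms in (8) gives
$$x_{m+1}\le Y_m:=\beta+\sum_{1\le k\le m+1-n}x_k\qquad(0\le m\le N).$$
For $m<n$ we have $Y_m=\beta$. For $m\ge n$,
$$Y_m=Y_{m-1}+x_{m+1-n}\le Y_{m-1}+Y_{m-n}.$$
Thus $Y_m\le\beta f_m$, and $\log T\le x_{N+1}\le\beta f_N$. ∎

**Proof of Theorem 3.** We may assume that the policy's worst-case regret is at most $\Lambda$. By (3), $\Lambda\le3KL$, so Lemma 4 applies with $B=3KL$. Since $f_N\le\lambda^N$, with probability at least $1-2\gamma$ we have $N\ge\Lambda-\log\beta/\log\lambda$.

Each refusal costs at least $1-2\gamma$, and $(1-2\gamma)^2\ge1-1/L$. The regret on $I(v)$, averaged over $v$, is therefore at least
$$\Lambda-\frac{\log\beta}{\log\lambda}-\frac\Lambda L.$$
Here $\Lambda/L\le3K$ and $\beta\le CK\log\log T$. By (1), $\log(CK)/\log\lambda=O(K)$. The theorem follows. ∎

**Proof of Corollary 1.** The limit follows from Theorems 1 and 3. The upper bounds follow from Theorems 1 and 2 and from (1).

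For the lower bound, first take $s=0$, with ties broken in favour of $a_t$. The game is then an ordinary bandit problem. Gaussian rewards give
$$\mathfrak R^\star_\sigma\ge\sigma\sqrt{(K-1)T}/27$$
(Lattimore and Szepesvári, 2020, Theorem 15.2, rescaled).

Next take deterministic rewards $\theta=e_a$, with $a$ uniform. Until arm $a$ is first played, the run agrees with the run for $\theta=0$, and each round costs $1$. Different arms are first played in different rounds of that run, so $\mathfrak R^\star_\sigma\ge(K-1)/2$.

Finally, Theorem 3 gives $\mathfrak R^\star_\sigma\ge\Lambda/2-CK$. A suitable positive combination of the three bounds proves the claim. ∎

**Proof of Corollary 2.** The worst-case regret $B$ of any policy is at least $1/2$, by the preceding proof. If $N\le r$ always holds, Lemma 4 gives $f_r\log(512nBL^5)\ge\log T$. This is the lower bound.

For the upper bound, put $H=T^{1/f_r}$ and run Algorithm 1 with $g(y)=y+\log H$. Pass to Step 3 at the latest when $r$ failures have occurred. For this $g$ we have $z_i=(f_i-1)\log H$.

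By Lemma 1, Step 2 has at most $r+n$ segments, each of cost at most $2H+1$. Step 3 costs at most $Te^{-z_r}+2=H+2$. Every refusal is a failure of Step 2, so there are at most $r$ refusals. ∎

### C.3 Proof of Theorem 4

**The instances.** Let $\mathcal N$ be a finite $(1/T)$-net inside the cap $\{a:\|a\|=1,\ a_1\ge1/2\}$, and let $\mathcal A=\mathcal N\cup\{0\}$. Draw $w$ uniformly from the ball with centre $e_1/2$ and radius $1/8$, and set $s^\star=w-e_1$.

For $a\in\mathcal N$ we have $\langle s^\star,a\rangle\le-1/8$. So $0$ is the agent's unique favourite action, and the principal's utility when $a$ is played is at most $\langle w,a\rangle$. The vector $w/\|w\|$ lies in the cap, so
$$\mu^\star=\max_{a\in\mathcal A}\langle w,a\rangle\ge\|w\|-1/T\ge1/4.$$
Each refusal therefore costs at least $1/4$.

Put $B=dL$ and $h=(d+1)/2$. We may assume that the regret averaged over $w$ is at most $B$, since $B$ exceeds the claimed bound. The total cost is then at most $4B$ with probability at least $3/4$.

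**A long run with few refusals confines $w$ to a small set.** Fix the seed, a sequence $\mathbf t$ of length $j\ge0$, and an integer $1\le t\le T$. Let $V(\mathbf t,t)$ be the set of $w$ for which $(\tau_1,\dots,\tau_j)=\mathbf t$, $\tau_{j+1}>t$, and the total cost is at most $4B$. We claim that
$$\mathbb P\big(w\in V(\mathbf t,t)\big)\le(2560B/t)^h.\tag{9}$$

Put $\varepsilon=5B/t$. We may assume that $\varepsilon<3/8$ and that $V(\mathbf t,t)$ is nonempty. The first $t$ rounds are the same for all $w$ in this set. Let $p$ be the largest utility in these rounds, obtained with action $a$. Then every such $w$ satisfies
$$\langle w,a\rangle\ge p\ge\mu^\star-4B/t\ge\|w\|-\varepsilon>0.$$
So $a$ is a unit vector and $\langle w,a\rangle\in[p,p+\varepsilon]$. The component of $w$ orthogonal to $a$ has squared norm at most $\|w\|^2-p^2\le2\varepsilon$.

Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$. An inscribed double cone shows that $\omega_{d-1}/\omega_d\le d/2\le2^d$. The probability in (9) is therefore at most
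$$8^d\,\frac{\omega_{d-1}}{\omega_d}\,\varepsilon(2\varepsilon)^{(d-1)/2}\le(512\varepsilon)^h,$$
as claimed.

**The recurrence.** Set $t(\mathbf t)=\lceil2560B(8/q(\mathbf t))^{1/h}\rceil$. By (5) and (9), the sets $V(\mathbf t,t(\mathbf t))$ with $t(\mathbf t)\le T$ have total probability at most $1/4$. Hence, with probability at least $1/2$,
$$\tau_{j+1}\le t(\tau_1,\dots,\tau_j)\quad\text{for all }0\le j\le N.$$
With $\beta=\log(2^{16}dL^2)$, and using $8^{1/h}\le4$, this implies
$$x_{j+1}\le Y_j:=\beta+\frac1h\sum_{k\le j}x_k.$$
Thus $Y_{j+1}\le(1+1/h)Y_j$, and $\log T\le Y_N\le\beta e^{N/h}$. The average regret is at least $\frac12\cdot\frac14\cdot h\log(\log T/\beta)$, which is the stated bound.

**General incentives.** For one round, offer $1+\langle\theta^\star,a\rangle$ on every $a\in\mathcal A$. The agent plays a maximizer of $\langle w,a\rangle$, at cost $O(1)$. Then apply Theorem 1 to the two-armed game formed by this action and $0$. ∎

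### C.4 Proof of Theorem 5

**The instances.** Let $m=K-3$, $k=\lfloor\log_2(T/5)\rfloor$, $M=2^k$ and $\varepsilon=1/(4\sqrt T)$. Draw $x$ uniformly from $\{1,\dots,M\}^m$, and let $\chi\in\{0,1\}$ be the parity of $\sum_ax_a$. Ties favour $a_t$.

- Each arm $a\le m$ has reward $0$ and $s_a=1-x_a/M$.
- Arms $m+1$ and $m+2$ have $s_a=3/4$ and unit-variance Gaussian rewards. Arm $m+1+\chi$ has mean $3/4+\varepsilon$, and the other has mean $3/4$.
- Arm $K$ has reward $0$ and $s_K=1$.

Arm $m+1+\chi$ is optimal, and $\mu^\star=1/2+\varepsilon$.

**The subroutine.** $\mathrm{Alg}$ pulls each arm $a\le m$ once and observes $-\hat\pi_a$. This is within $2/T<1/(2M)$ of $-x_a/M$, so rounding recovers $x$. It then commits to arm $m+1+\chi$, which remains optimal after the shifts because $\varepsilon\ge4/T$. Its regret is at most $2m$.

**The principal.** Call a round a *probe* if $a_t\le m$. A probe costs at least $1/2$ and reveals one threshold comparison on one coordinate of $x$. Put $Q=mk-2$. Let $\hat\chi=1$ if there are at most $Q$ probes and arm $m+2$ is played more than $T/2$ times. Otherwise let $\hat\chi=0$.

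Let $\mathbb P$ be the joint law of $x$ and the run. Let $\mathbb P_0$ be the corresponding law when both Gaussian means equal $3/4$.

Under $\mathbb P_0$, fix the seed and the reward noise. Then $\hat\chi$ is computed from $x$ by a decision tree with threshold queries and depth at most $Q$. Its leaves are at most $2^Q$ boxes. In each box, the numbers of points with even and odd sum differ by at most one. Hence
$$\mathbb P_0(\hat\chi=\chi)\le\frac12+\frac{2^Q}{2M^m}=\frac58.$$
The chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P)\le T\varepsilon^2/2=1/32$. By Pinsker's inequality, $\mathbb P(\hat\chi\ne\chi)\ge3/8-1/8=1/4$.

If $\hat\chi\ne\chi$, then either there are more than $Q$ probes, or suboptimal arms are played at least $T/2$ times. The regret averaged over $x$ is therefore at least
$$\frac14\min\Big\{\frac{mk-1}2,\ \frac{\sqrt T}8\Big\}\ge cK\log T,$$
where we used $m\ge K/4$ and $T\ge\max\{K^3,256\}$. ∎
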